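\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Lifted Planning in Relational Factored Markov Decision Processes in Time Independent of the Number of Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted planners for Markov decision processes with concurrent actions replace $n$ indistinguishable objects by histograms. In this way, Marwitz, Braun, M\"oller and Gehrke obtain a runtime polynomial in $n$, with an exponent that grows with the model. We remove $n$ from the planning time at the price of an arbitrarily small error. Our planner, Onceplan, runs without knowing $n$. It returns a policy that is $\varepsilon$-optimal, relative to the reward scale, for every $n$ and every state, and that can be executed in time polylogarithmic in $n$. The models have unary state variables and may contain hard linear thresholds on the counts, under which mean-field approximations fail. Polynomial thresholds on the state are allowed if all transition probabilities of the objects are positive. We also speed up exact planning and prove, without any complexity assumption, that exact planning needs an exponent that grows with the model.
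\end{abstract}

\section{Introduction}

A Markov decision process (MDP) over $n$ objects has exponentially many states, and also exponentially many actions if the objects can be acted on concurrently. For indistinguishable objects, it suffices to count. Marwitz et al.~\cite{source} formalize this idea with relational factored MDPs (rfMDPs) and the planner Foreplan. Their main theorem \cite[Theorem~5.4]{source} gives a runtime polynomial in $n$ and exponential in the number $c$ and size $w$ of the cliques in a dependency graph. These parameters enter the exponent of $n$: with $c$ disjoint cliques of $w$ unary variables, Foreplan enumerates $\Theta(n^{c(2^w-1)})$ states.

Consider their example of a mayor who fights an epidemic with travel bans. Every town needs its own run of the planner, and a large city needs a very long one. The mayor might hope to plan with proportions instead of counts. However, if an emergency is declared once the sick outnumber the hospital beds, then a single citizen can matter, and so can random fluctuations of order $\sqrt n$. Proportions capture neither effect. We show that one finite plan nevertheless serves towns of all sizes.

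\paragraph{Contribution}
First, we define \emph{guarded rfMDPs}, in which transitions, rewards and the applicability of actions may depend on proportions and on thresholds. Second, as our main result, we present \emph{Onceplan}, which computes an $\varepsilon$-optimal policy for all $n$ at once (Theorem~\ref{thm:main}). Planning and choosing an action together take time
\[
 f(\text{model},\varepsilon)\cdot(\log n)^{O(1)}
 \qquad\text{instead of}\qquad n^{\Omega(c2^w)},
\]
where the exponent $O(1)$ is an absolute constant. The result needs either linear thresholds or positive object transition probabilities, and it fails without both conditions unless $\mathrm P=\mathrm{NP}$. It also gives polylogarithmic planning time for two syntactic classes of the original parfactor models, each containing the epidemic example (Corollary~\ref{cor:parfactor}). Last, we treat exact planning for models with disjoint cliques. We save a factor of nearly the number of lifted states in each Bellman backup (Theorem~\ref{thm:exact}), and we prove an unconditional lower bound of $n^{\Omega(c2^w)}$ (Theorem~\ref{thm:lower}). Thus, the error in our main result is unavoidable.

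\paragraph{Related Work}
Runtimes polynomial in $n$ are also known for teams of exchangeable agents~\cite{deep} and, for a fixed horizon, for decentralized partially observable MDPs~\cite{karabulut}. Symbolic dynamic programming~\cite{sdp} is independent of the domain size, but does not cover concurrent actions. Mean-field control~\cite{gast,motte} replaces the population by a limit and relies on continuity in the proportions. Guan et al.~\cite{guan} show by example that such guarantees fail for discontinuous rewards. For restless bandits and weakly coupled MDPs, where objects interact only through budgets, Yan et al.~\cite{yan} and Hong et al.~\cite{hong} reach errors of about $1/n$ under additional assumptions, the former by Gaussian approximation. These errors are smaller than ours, but the models have no thresholds in their transitions or rewards.

Koponen~\cite{koponen} eliminates probability quantifiers asymptotically in lifted Bayesian networks. That setting has no actions and excludes critical thresholds, around which counts concentrate. We cannot exclude them, as a policy may steer towards them. Colcombet et al.~\cite{colcombet} decide an almost-sure objective for all population sizes when all objects receive the same action. We are not aware of an earlier planner that is independent of $n$ and has an error guarantee under arbitrary linear thresholds.

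Our proofs use the test points of Cooper's quantifier elimination over the integers~\cite{cooper} and quantifier elimination over the reals~\cite{collins}. The new ingredient is a stability property that allows us to combine the two. The lower bound follows the approach of Adachi et al.~\cite{adachi} for pebble games.

\paragraph{Structure}
Section~\ref{sec:prelim} recalls rfMDPs and our tools, and Section~\ref{sec:model} adds guards. Section~\ref{sec:planner} develops Onceplan, which Section~\ref{sec:complexity} analyzes. Section~\ref{sec:exact} covers exact planning. The appendix completes every proof that is only sketched in the main text.

\section{Preliminaries}\label{sec:prelim}

We begin with the planning model and then state the tools that we cite.

\subsection{(Relational Factored) Markov Decision Processes}

We consider finite MDPs with rewards in $[-1,1]$ and a rational discount factor $\gamma\in(0,1)$, and we put $C=1/(1-\gamma)$. We write $V^\pi$ for the value of a policy, $V^*$ and $Q^*$ for the optimal state and action values, and $V_t$ for the optimal $t$-step value. A policy is \emph{$\varepsilon$-optimal} if $V^\pi\ge V^*-\varepsilon$ in every state. The contraction property of the Bellman operator gives three standard facts.
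\begin{itemize}
\item[(F1)] $|V_t|\le C$ and $|V_t-V^*|\le\gamma^tC$.
\item[(F2)] If all actions chosen by $\pi$ satisfy $Q^*\ge V^*-\delta$, then $\pi$ is $\delta C$-optimal.
\item[(F3)] Changing every transition distribution by at most $\delta$ in total variation changes every $V^\pi$ by at most $2\delta C^2$.
\end{itemize}

An rfMDP~\cite{source} describes states and actions by Boolean \emph{parameterized random variables} (PRVs), whose arguments are logical variables (\emph{logvars}) ranging over the objects. A \emph{parfactor} is a table of potentials over PRVs. Given a state and an action, the probability of a next state is proportional to the product of all groundings of all parfactors. The reward is the sum of all groundings of some local reward tables. We divide it by the \emph{reward scale}, which is the sum, over these groundings, of the largest absolute entry of the table. For local rewards with one logvar, an error of $\varepsilon$ thus means $O(\varepsilon)$ per object.

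\begin{example}[Epidemic~\cite{source}]\label{ex:epidemic}
The state PRVs are $Sick(M)$, $Travel(M)$ and $Epidemic$, and the action PRV is $Restrict(M)$. One parfactor links $Travel'(M)$ to $Travel(M)$ and $Restrict(M)$. A second links $Sick'(M)$ to $Sick(M)$ and $Epidemic$. A third links $Epidemic'$ to $Travel(M)$. Healthy citizens and travellers earn rewards.
\end{example}

Throughout, PRVs are propositional or unary, over one domain of $n\ge1$ objects. Marwitz et al.\ also admit binary PRVs, but their theorem does not extend to them:

\begin{example}
Let $Friends(M,Y)$ describe an undirected graph that never changes, and let $Travel'(M)=\neg Restrict(M)$. Award $1$ per traveller and $-1$ per ordered pair of travelling friends. If nobody travels at present, the unscaled optimal value is $\gamma C$ times the independence number of the graph, which is NP-hard to compute. Moreover, the path and the star on four vertices give the same histogram over $Travel(M)$, $Friends(M,Y)$, $Travel(Y)$, but their independence numbers are $2$ and $3$.
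\end{example}

\subsection{Real Algebra and Binomial Distributions}

Polynomials have integer coefficients and are encoded densely.
\begin{itemize}
\item[(T1)] If the total number of variables is fixed, quantifiers can be eliminated from first-order formulas over the ordered real field in polynomial time. All sign vectors attained by a list of polynomials can then also be listed in polynomial time. The real roots of a univariate polynomial can be located between consecutive integers in polynomial time~\cite{collins,bpr}.
\item[(T2)] Let $Z\sim\Bin(x,p)$ have variance $\sigma^2>0$, and let $\Gamma$ be standard normal. By the Berry--Esseen theorem~\cite{feller},
\[
 |\Pr(Z\in I)-\Pr(xp+\sigma\Gamma\in I)|=O(1/\sigma)
\]
for every interval $I$, with an absolute constant. In particular, each value of $Z$ has probability $O(1/\sigma)$. The mass function of $Z$ is unimodal, so the total variation distance between $Z$ and $Z+1$ equals its maximum.
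\item[(T3)] By Pinsker's inequality and the $\chi^2$ bound on relative entropy, the squared total variation distance between finite product distributions $\prod_i p_i$ and $\prod_i p_i'$ is at most $\sum_i\sum_x(p_i(x)-p_i'(x))^2/p_i(x)$.
\end{itemize}

\section{Guarded Relational Factored MDPs}\label{sec:model}

We now make explicit how a model may depend on counts. Let $g$ and $b$ denote the assignments to the propositional state and action PRVs. The \emph{type} of an object is the assignment to its state PRVs, and its \emph{class} is the assignment to its state and action PRVs. Let $X$ be the set of types, $J$ the set of classes, and $k=|J|$. A \emph{lifted state} is a pair $(g,h)$, where $h\in\mathbb N^X$ counts the objects of each type. A \emph{lifted action} is a pair $(b,m)$, where $m\in\mathbb N^J$ counts the objects of each class and has marginal $h$.

\begin{definition}[Guarded rfMDP]\label{def:model}
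A \emph{guarded rfMDP} has a list of \emph{linear guards} $\lambda\cdot m\le t$ with $\lambda\in\Z^J$ and $t\in\Z$, a list of \emph{polynomial guards} $P(h)\le0$, and a sample size $s\ge0$. A \emph{context} consists of $g$, $b$ and a truth value for every guard. The model lists some contexts, and an action is applicable in a state if the resulting context is listed. Every state must have an applicable action.

Each listed context $\kappa$ has rational tables of rewards $r_\kappa(\mathbf j)\in[-1,1]$ and of conditional probabilities $\psi_\kappa(g'\mid\mathbf j)$ and $\phi_\kappa(x'\mid i,\mathbf j)$, where $\mathbf j\in J^s$, $i\in J$ and $x'\in X$. Average these tables over $\mathbf j$ with the weights $\prod_{l=1}^s(m_{j_l}/n)$. The results $\bar r_\kappa$, $\bar\psi_\kappa(g')$ and $\bar\phi_\kappa(x'\mid i)$ are the reward, the probability that $g$ becomes $g'$, and the probability that an object of class $i$ gets type $x'$. These $n+1$ transitions are independent.
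\end{definition}

The averaging corresponds to meeting $s$ random objects. The reward and the law of the next lifted state depend only on $(g,b,m)$, so planning on lifted states is exact. One guarded rfMDP describes an MDP for every $n$. Guards can refer to $n$, as it is the sum of the counts.

\begin{example}\label{ex:beds}
Linear guards express a budget of at most $n/10$ travel bans. They also express a reward for restricting exactly half of the citizens, in which case the value depends on the parity of $n$.

Next, let each citizen be sick with probability $1/2$, independently on each day. The mayor reserves beds for $y$ citizens and wins if the beds run short on exactly one of three days. Her chance is $3a^2(1-a)$ with $a=\Pr(\Bin(n,1/2)\le y)$. The optimum tends to $4/9$ and needs $y=n/2+\Theta(\sqrt n)$. Any fixed proportion of beds yields at most $3/8$ in the limit, and the deterministic mean-field model predicts $0$.
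\end{example}

We require one of the following two conditions.
\begin{itemize}
\item[(Lin)] There are no polynomial guards.
\item[(Pos)] All entries of all tables $\phi_\kappa$ are at least some $\eta>0$.
\end{itemize}
The \emph{shape} of a model consists of the number of PRVs, $s$, $\gamma$, bounds on the entries of the vectors $\lambda$ and on the degrees of the polynomial guards, and $\eta$ under (Pos). The number of guards, the thresholds $t$, the coefficients of the polynomial guards and the tables are not part of the shape. We write $\ell$ for the length of the model in binary.

\section{Onceplan: Planning for All Domain Sizes}\label{sec:planner}

Onceplan performs value iteration symbolically, with $n$ and the counts as variables. Random transitions introduce square roots of counts, as in Example~\ref{ex:beds}, so the representation must be nonlinear. Actions, however, are integers, and integer quantifiers cannot in general be eliminated from nonlinear conditions. We first describe a representation that resolves this conflict. Then, we show how to maximize and average within it.

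We fix a shape and $\varepsilon$. A \emph{constant} is a number computable from these two, and $O(\cdot)$ hides constants. All functions below are determined by the model, are bounded by a constant, and have domain $\Z^d$ for a constant $d$. The first coordinate holds $n$. A positive integer $R$ specifies the \emph{resolution}, and \emph{polynomial} means $(\ell R)^{O(1)}$. In a family of functions, such as one function per context, all members share their constants and algorithms.

\subsection{Obtaining a Compact Value Representation}

\begin{definition}[Step Function]
A \emph{step function} $F$ with modulus $q$ consists of a list of polynomials in $d$ variables and a table. The table assigns a rational number to each pair of a residue vector $\rho\in(\Z/q\Z)^d$ and a sign vector that the list attains on $\mathbb R^d$. Fixing $\rho$ gives a function $F_\rho$ on $\mathbb R^d$. For $v\in\Z^d$, we set $F(v)=F_{v\bmod q}(v)$.

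A function $f$ is \emph{approximable} if there is a constant $q$ such that, given $R$, we can compute in polynomial time a step function $F$ with modulus $q$ and $|f-F|\le1/R$ on $\Z^d$.
\end{definition}

By (T1), applying a polynomial-time operation to the values of polynomially many step functions with a common constant modulus yields a step function in polynomial time: we merge the lists and fill in the table.

The second property says that small shifts of the counts matter only through residues and near certain hyperplanes. Intervals used in threshold sets consist of integers.

\begin{definition}[Stability]
Let $q\ge1$ be an integer and let $T\subseteq\Z$ be a finite \emph{threshold set}. A shift $u\in q\Z^d$ with $u_1=0$ is \emph{$(q,T)$-safe at $v\in\Z^d$} if
\[
 \lambda\cdot v\in T\ \Longrightarrow\ \lambda\cdot u=0
 \qquad\text{for all }\lambda\in\{-q,\dots,q\}^d.
\]
A function $f$ is \emph{stable} if there is a constant $q$ such that, given $R$, we can list in polynomial time a set $T$ with $|f(v+u)-f(v)|\le1/R$ whenever $u$ is $(q,T)$-safe at $v$ and $\|u\|_\infty\le R$.
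\end{definition}

It is essential that $q$ does not depend on $R$. We may always enlarge $T$ and replace $q$ by a multiple. Moreover, it suffices to prove the one-sided bound $f(v+u)\ge f(v)-1/R$. Indeed, if $\|u\|_\infty\le R$ and $u$ is $(q,T+[-dqR,dqR])$-safe at $v$, then $-u$ is $(q,T)$-safe at $v+u$.

\begin{lemma}\label{lem:basic}
The following functions are stable and approximable:
\begin{itemize}
\item table entries and other bounded rationals of polynomial length;
\item the indicator of $\lambda\cdot v\le t$, for $\lambda\in\Z^d$ of constant norm and $t\in\Z$ of polynomial length;
\item the proportion $v_i/v_1$, set to $0$ unless $0\le v_i\le v_1$ and $v_1\ge1$.
\end{itemize}
Each of the two properties is preserved by sums and products of two functions, by maxima and minima of polynomially many functions, and by substitutions $v\mapsto Mv$ with a constant integer matrix $M$ that keeps the first coordinate.
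\end{lemma}

\begin{proof}
The first case is immediate. The indicator is a step function. For its stability, take $q\ge\|\lambda\|_\infty$ and $T=t+[-dqR,dqR]$. A safe shift either leaves $\lambda\cdot v$ unchanged or starts too far from $t$ to cross it.

The proportion is approximated by comparing $Rv_i$ with $0,v_1,\dots,Rv_1$. For its stability, take $q=1$ and $T=[-R^2,R^2]$. If a safe shift changes $v_i$, then $|v_i|$ and $|v_1-v_i|$ exceed $R^2$. So the side conditions keep their truth values, and if they hold, the proportion changes by at most $R/R^2$.

Sums, products, maxima and minima are Lipschitz in the maximum norm on bounded sets. So we use the arguments at resolution $O(R)$, with a common multiple of their moduli and the union of their threshold sets.

Finally, substitution preserves step functions, and $\|Mu\|_\infty=O(\|u\|_\infty)$. Let $q'$ be a sufficiently large constant multiple of $q$. If $u$ is $(q',T)$-safe at $v$, then $Mu$ is $(q,T)$-safe at $Mv$, because $\lambda\cdot Mv=(M^\top\lambda)\cdot v$.
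\end{proof}

\subsection{Maximizing over Concurrent Actions}

Onceplan maximizes over one count at a time. By stability, a good value of that count either solves one of a few linear equations or lies close to a whole real interval of good values.

\begin{lemma}\label{lem:max}
If $f$ is stable and approximable on $\Z^{d+1}$, then so is $f^*(v)=\sup_{y\in\Z}f(v,y)$ on $\Z^d$.
\end{lemma}

\begin{proof}
Let $q$ serve for both properties of $f$. Given $T$, call a pair $(\lambda,\mu)\in\{-q,\dots,q\}^d\times\{-q,\dots,q\}$ \emph{active} at $(v,y)$ if $\lambda\cdot v+\mu y\in T$.

\emph{Stability.} Take $T$ for $f$ at resolution $dqR$, and put
\[
 q'=2q^2\,q!,\qquad
 T'=\{\mu t'-\mu't:\ t,t'\in T,\ \mu,\mu'\in\{-q,\dots,q\}\}\supseteq T.
\]
Let $u$ be $(q',T')$-safe at $v$ with $\|u\|_\infty\le R$, and let $y\in\Z$. We find $e$ with $|e|\le dqR$ such that $(u,e)$ is $(q,T)$-safe at $(v,y)$.

If all active pairs have $\mu=0$, then $e=0$ works. Otherwise, fix an active pair with $\mu\ne0$ and put $e=-\lambda\cdot u/\mu\in q\Z$. For any active pair $(\lambda',\mu')$, the vector $\nu=\mu\lambda'-\mu'\lambda$ satisfies $\|\nu\|_\infty\le q'$ and $\nu\cdot v\in T'$. Hence $\nu\cdot u=0$, which says that $\lambda'\cdot u+\mu'e=0$, as required.

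Thus $f^*(v+u)\ge f(v+u,y+e)\ge f(v,y)-1/R$. Taking the supremum over $y$ gives the one-sided bound.

\emph{Approximability.} First compute a step function $F$ within $1/(2R)$ of $f$, and let $B$ be the sum of the degrees of its polynomials. Only then take $T$ for $f$ at resolution $\max(2R,2Bq)$. Let $G(v)$ be the largest of the following candidates:
\begin{itemize}
\item[(i)] the values $F(v,y)$ at integers $y$ that have an active pair with $\mu\ne0$;
\item[(ii)] the values $\alpha$ for which there are $\rho\in\Z/q\Z$ and $y_0\in\mathbb R$ such that $F_{(v\bmod q,\rho)}(v,y)=\alpha$ for all real $y\in[y_0,y_0+q]$.
\end{itemize}
An interval of length $q$ contains an integer of every residue. So every candidate is a value of $F(v,\cdot)$ at an integer, and $G\le f^*+1/(2R)$.

Conversely, let $y\in\Z$. If $y$ is as in (i), then $G(v)\ge f(v,y)-1/(2R)$. Otherwise, the shifts $(0,2jq)$ for $0\le j\le B$ are safe at $(v,y)$. With $v$ fixed, the polynomials of $F$ that do not vanish identically have at most $B$ real roots in total. One of the $B+1$ disjoint intervals $[y+2jq,\,y+(2j+1)q]$ therefore contains no such root. It provides the candidate
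\[
 F(v,y+2jq)\ge f(v,y+2jq)-\tfrac1{2R}\ge f(v,y)-\tfrac1R.
\]
Hence a candidate always exists and $|G-f^*|\le1/R$.

It remains to compute $G$. In (i), we have $y=(t-\lambda\cdot v)/\mu$ for one of polynomially many triples $(t,\lambda,\mu)$. The residue of $v$ modulo $q\cdot q!$ determines whether this number is an integer, and its residue modulo $q$. So we can substitute it into $F$. In (ii), for each table value $\alpha$ and each residue vector, the condition is a real formula with two quantified variables, to which (T1) applies. Thus $G$ is a step function with modulus $q\cdot q!$, computed in polynomial time.
\end{proof}

\subsection{Averaging over Transitions}

Onceplan splits a transition into binomial draws.

\begin{definition}[Draw]
Let $x,y,z$ be linear forms in $v\in\Z^d$ with constant integer coefficients. A \emph{draw} is a random variable $Z\sim\Bin(x,p)$, where $p$ is either a rational number in $[0,1]$ of polynomial length or the ratio $y/z$. It is \emph{valid} at $v$ if $x\ge0$ and, for a ratio, $0\le y\le z$, $z\ge1$ and $x\le kz$. For $f$ on $\Z^{d+1}$, let $\bar f(v)=\E f(v,Z)$ if the draw is valid, and $\bar f(v)=0$ otherwise.
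\end{definition}

\begin{lemma}\label{lem:draw}
If $f$ is approximable, then so is $\bar f$. If $f$ is stable, then so is $\bar f$.
\end{lemma}

\begin{proof}[Proof Sketch]
For a large variance, we replace $Z$ by Gaussian quantiles and a uniform residue. For a small variance, we truncate a Newton series. A safe shift barely changes the law of $Z$, and it remains safe at $(v,Z)$ with high probability. Appendix~\ref{app:draw} has the complete proof.
\end{proof}

For a listed context $\kappa$ and a function $V(n,h)$, let $(\mathcal P_\kappa V)(n,m)=\E V(n,h')$, where $h'$ is the histogram obtained from $m$ by the transitions $\bar\phi_\kappa$. We set this function to $0$ unless $m\ge0$ and $\sum_i m_i=n\ge1$.

\begin{lemma}\label{lem:transition}
If $V$ is approximable, then so is $\mathcal P_\kappa V$. If $V$ is stable, then so is $\mathcal P_\kappa V$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, we may distinguish constantly many cases by linear inequalities. So we may assume that $m\ge0$, $\sum_i m_i=n\ge1$, and that the classes are numbered with $m_k$ largest.

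Suppose each member of a group of at most $n$ objects samples a class with the probabilities $m_j/n$. For $j=1,\dots,k-1$ in turn, the number of remaining members that sample class $j$ is binomial with success probability $m_j/(m_j+\dots+m_k)$. The denominator is a positive integer of size at least $n/k$, so this draw is valid for all possible earlier outcomes.

Starting with the $k$ classes as groups, repeat this splitting $s$ times. The members of a final group share one row of $\phi_\kappa$, so draws with rational success probabilities split the group into next types. There are constantly many draws. Every group size, and every entry of $h'$, is a linear form in $m$ and the earlier outcomes. Substitute the forms for $h'$ into $V$, and remove the outcomes in reverse order by Lemma~\ref{lem:draw}.
\end{proof}

Polynomial guards can destroy stability, but positive transitions restore it.

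\begin{lemma}\label{lem:smooth}
Under (Pos), $\mathcal P_\kappa V$ is stable for every $V$ with $|V|\le C$.
\end{lemma}

\begin{proof}[Proof Sketch]
Changing the classes of $O(R)$ objects changes the law of $h'$ by $O(R/\sqrt n)$ in total variation. Appendix~\ref{app:smooth} has the complete proof.
\end{proof}

\subsection{Computing the Value Function}

Write $V_{t,g}(n,h)$ for the optimal $t$-step value, set to $0$ unless $h\ge0$ and $\sum_xh_x=n\ge1$. For a listed context $\kappa$, put
\begin{equation}\label{eq:q}
 Q_{t,\kappa}(n,h,m)=\bar r_\kappa+\gamma\sum_{g'}\bar\psi_\kappa(g')\,(\mathcal P_\kappa V_{t,g'})(n,m)
\end{equation}
if $m$ is a histogram of $n\ge1$ objects that has marginal $h$ and agrees with $\kappa$ on the linear guards. Otherwise, put $Q_{t,\kappa}=-C-1$, which is below every value of~\eqref{eq:q}. On lifted states, the Bellman equation reads
\begin{equation}\label{eq:v}
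 V_{t+1,g}(n,h)=\max_\kappa\ \sup_{m_1\in\Z}\cdots\sup_{m_k\in\Z}Q_{t,\kappa}(n,h,m),
\end{equation}
where $\kappa$ ranges over the listed contexts that contain $g$ and agree with $h$ on the polynomial guards. For $0\le i\le k$, let $Q^i_{t,\kappa}(n,h,m_1,\dots,m_i)$ be the supremum of $Q_{t,\kappa}$ over $m_{i+1},\dots,m_k$.

\begin{theorem}\label{thm:representation}
Assume (Lin) or (Pos). For every constant $t$, all functions $V_{t,g}$ and $Q^i_{t,\kappa}$ are approximable.
\end{theorem}

\begin{proof}
We show by induction that $V_{t,g}$ is approximable and, under (Lin), stable. This holds for $V_{0,g}=0$. Assume it for $t$. By Lemma~\ref{lem:transition}, $\mathcal P_\kappa V_{t,g'}$ is approximable. It is stable by the same lemma under (Lin), and by Lemma~\ref{lem:smooth} under (Pos).

The functions $\bar r_\kappa$ and $\bar\psi_\kappa$ are polynomials of constant degree in the proportions. The indicator of the side condition of~\eqref{eq:q} is a minimum of polynomially many indicators of linear inequalities. So $Q_{t,\kappa}$ is stable and approximable by Lemma~\ref{lem:basic}. By Lemma~\ref{lem:max}, so are all $Q^i_{t,\kappa}$.

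Under (Lin), Lemma~\ref{lem:basic} and~\eqref{eq:v} give both properties for $V_{t+1,g}$. Under (Pos), the indicators of the polynomial guards are step functions, so $V_{t+1,g}$ is approximable.

The whole construction nests the lemmas to constant depth. Each use makes polynomially many requests at polynomial resolution, so the total time is polynomial.
\end{proof}

For $0<\varepsilon\le1$, put $\delta=\varepsilon/(3C)$, and choose constants $H$ with $\gamma^HC\le\delta$ and $R\ge(2k+2)/\delta$. \emph{Onceplan} outputs the model together with step functions $F^i_\kappa$ within $1/R$ of $Q^i_{H,\kappa}$.

The output defines a policy as follows. In state $(g,h)$, choose among the contexts allowed in~\eqref{eq:v} one that maximizes $F^0_\kappa(n,h)$. This fixes $b$, and the maximum serves as the \emph{value estimate}. Then, for $i=1,\dots,k$, choose an integer $m_i$ that maximizes $F^i_\kappa(n,h,m_1,\dots,m_i)$.

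\section{Complexity Analysis of Onceplan}\label{sec:complexity}

We first derive the main theorem. We then transfer it to parfactor models and show that its conditions cannot be dropped.

\begin{theorem}\label{thm:main}
Fix a shape and a rational $\varepsilon\in(0,1]$. On guarded rfMDPs of this shape that satisfy (Lin) or (Pos), the following hold.
\begin{enumerate}
\item Onceplan runs in time polynomial in the length of the model and independent of the number of objects.
\item For every $n\ge1$, its policy chooses applicable actions and is $\varepsilon$-optimal, and its value estimate is within $\varepsilon$ of $V^*$ in every state.
\item Given a lifted state in binary, the action and the value estimate take time $(S+\log n)^{O(1)}$, where $S$ is the length of the output of Onceplan and the exponent is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:representation}.

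For the second claim, each of the $k+1$ choices of the policy loses at most $2/R$. So the result satisfies $Q_{H,\kappa}(n,h,m)\ge V_{H+1,g}(n,h)-\delta>-C-1$. Therefore, $(b,m)$ is an applicable action with context $\kappa$. Applying (F1) to $V_H$ and $V_{H+1}$ shows that this action has $Q^*\ge V^*-3\delta$. By (F2), the policy is $\varepsilon$-optimal. The value estimate has error at most $1/R+\delta\le\varepsilon$.

For the third claim, consider the choice of $m_i$. Substitute the known coordinates into the polynomials of $F^i_\kappa$, discard those that vanish identically, and locate the real roots of the others by (T1). Let $q\le S$ be the modulus. Between consecutive roots, and beyond the outermost ones, the function depends only on $m_i\bmod q$. It thus suffices to test $0,\dots,q-1$ and the integers within distance $q$ of a root. By the second claim, every chosen $m_i$ lies in $[0,n]$. So all numbers involved have length polynomial in $S+\log n$.
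\end{proof}

Products of parfactors depend exponentially on the counts, so they do not literally fit Definition~\ref{def:model}. For a given $n$, however, a short guarded rfMDP approximates them. As in \cite[Appendix~A.5]{source}, let there be one parfactor per next-state PRV. Let its other arguments be current state or action PRVs, with unconstrained logvars and positive rational potentials. Call a logvar of a parfactor \emph{counted} if it does not occur in the next-state PRV.

\begin{corollary}\label{cor:parfactor}
Fix $\varepsilon>0$ and such an rfMDP, with rational local rewards. Assume that
\begin{itemize}
\item[(a)] in each parfactor, at most one argument has a counted logvar, or
\item[(b)] counted logvars occur only in parfactors whose next-state PRV is propositional, and only in state PRVs.
\end{itemize}
Then, given $n$ in binary, an $\varepsilon$-optimal policy can be computed, and evaluated at any lifted state, in time polynomial in $\log n$.
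\end{corollary}

\begin{proof}[Proof Sketch]
Under (a), a transition probability varies noticeably on only $O(\log n)$ values of one count, which we tabulate with linear guards. Under (b), we compare log-odds with constantly many levels by polynomial guards. Appendix~\ref{app:parfactor} has the complete proof.
\end{proof}

Example~\ref{ex:epidemic}, with any positive rational potentials, satisfies both (a) and (b).

\begin{theorem}
There is a fixed guarded rfMDP with deterministic transitions and cubic guards for which approximating $V^*$ within $1/3$, at a lifted state given in binary, is NP-hard.
\end{theorem}

\begin{proof}
Given positive integers $\alpha,\beta,\nu$, it is NP-complete to decide whether $\alpha x^2+\beta y=\nu$ has a solution in positive integers~\cite{manders}. Let objects of types $1,2,3$ keep their type, and let the action move each other object to any of the types $4,5,6$. The reward is $1$ if $h_1h_4^2+h_2h_5=h_3$ and $h_4,h_5\ge1$, and $0$ otherwise. For $\gamma=1/2$, the value at $h=(\alpha,\beta,\nu,0,0,2\nu)$ is $1$ if a solution exists and $0$ otherwise.
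\end{proof}

\section{Planning Without Approximation}\label{sec:exact}

Finally, we ask what is possible for $\varepsilon=0$. We consider models in which one histogram per clique, as used by Foreplan, is a correct state representation. In this section, the model is fixed, and $\tilde O$ hides polylogarithmic factors in $n$.

\begin{definition}[Block Model]
In a \emph{block model}, the unary PRVs are partitioned into $c$ blocks, where block $i$ has $w_i\ge1$ state PRVs and $a_i$ action PRVs. The next values of an object in a block depend, through a rational table, only on $g$, $b$ and its own state and action values in that block. Applicability, the reward and the law of $g'$ are functions of $g$, $b$ and the class histograms of the blocks. They take $\tilde O(1)$ arithmetic operations to evaluate and have rational values of $O(n)$ bits. Transitions are independent across objects, blocks and $g'$.
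\end{definition}

Put $D=\sum_i(2^{w_i}-1)$ and $K=\sum_i(2^{w_i+a_i}-1)$. There are $\Theta(n^D)$ lifted states and up to $\Theta(n^K)$ state-action pairs, so the linear program of Foreplan has up to $\Theta(n^{K+D})$ coefficients. Example~\ref{ex:epidemic} has $D=2$ and $K=4$. These coefficients never need to be written down.

\begin{theorem}\label{thm:exact}
In a block model, an exact Bellman backup of all lifted states takes $\tilde O(n^K)$ arithmetic operations. An optimal policy takes $\tilde O(n^{K+D+1})$ arithmetic operations on numbers of length polynomial in $n$.
\end{theorem}

\begin{proof}
Fix $g,b,g'$, and first consider one block. Let $\Phi$ be its transition matrix, with rows indexed by classes and columns by types. Put $W(m)=\E[V(h')\mid m]$. In multi-index notation, the multinomial theorem gives
\[
 \sum_m\frac{y^m}{m!}(\Phi z)^m=\frac{(y^\top\Phi z)^n}{n!}=\sum_h\frac{(\Phi^\top y)^h}{h!}z^h.
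\]
Here $(\Phi z)^m$ is the generating function of $h'$. Applying the linear map $z^h\mapsto V(h)$ yields
\[
 \sum_mW(m)\frac{y^m}{m!}=\sum_hV(h)\frac{(\Phi^\top y)^h}{h!}.
\]
So all values $W(m)$ result from one linear substitution in a homogeneous polynomial.

Pad $\Phi^\top$ to a square matrix. Gaussian elimination factors the substitution into constantly many scalings, possibly by zero, and substitutions $y_i\mapsto y_i+ty_j$. For fixed exponents of the other variables, the latter is a univariate Taylor shift, which reduces to one polynomial multiplication~\cite{aho}. The cost is therefore nearly linear in the number of class histograms. With several blocks, apply this transformation along each block in turn. No array has more than $O(n^K)$ entries. Averaging over $g'$ and maximizing completes the backup.

For the second claim, we use the standard precision argument for value iteration~\cite{tseng}. The reward and the transition probabilities of a state-action pair have a common denominator of $O(n)$ bits. By Cramer's rule, the entries of $V^*$, and hence of $Q^*$, have denominators of $O(n^{D+1})$ bits. So every suboptimal action has $V^*-Q^*\ge2^{-O(n^{D+1})}$. By (F1), the greedy policy after $O(n^{D+1})$ backups is optimal. Each backup adds only polynomially many bits to a common denominator.
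\end{proof}

On the explicit transition table, the same iteration costs $O(n^{K+2D+1})$ operations. If $w_i\le w$ and $a_i\le1$, the exponent in Theorem~\ref{thm:exact} is $O(c2^w)$. This order is optimal, even if we ask for a single action.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\theta>0$ with the following property. For all $c,w\ge1$ and every $\gamma$, there is a block model for which no deterministic Turing machine finds an optimal action at a given lifted state in time $O(n^{\theta c2^w})$. The model has $c$ blocks, each with $w$ state PRVs and one action PRV, and a number of propositional PRVs independent of $c$ and $w$. It is also a guarded rfMDP satisfying (Lin).
\end{theorem}

\begin{proof}[Proof Sketch]
The counts store the tape of an alternating Turing machine with $\Theta(c2^w\log n)$ bits, and linear guards enforce its moves. The time hierarchy theorem then gives the bound. Appendix~\ref{app:lower} has the complete proof.
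\end{proof}

\section{Conclusion}

Exact lifted planning in block models with one action PRV per block has worst-case complexity $n^{\Theta(c2^w)}$. For guarded rfMDPs with linear guards or positive transitions, which include the hard instances, any fixed error removes $n$ from the planning time. Onceplan achieves this although a single object can change the value by a constant.

The result is theoretical, and we have not implemented Onceplan. Its dependence on the shape and on $\varepsilon$ is computable but very large, since our proof takes a factorial of the modulus at every maximization. Determining the best dependence on $\varepsilon$ remains open, as does a complete classification of the parfactor models outside Corollary~\ref{cor:parfactor}.

\begin{thebibliography}{99}
\bibitem{adachi} A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM} 31, 1984.
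\bibitem{aho} A. V. Aho, K. Steiglitz, J. D. Ullman. Evaluating polynomials at fixed sets of points. \emph{SIAM J. Comput.} 4, 1975.
\bibitem{deep} J. Arabneydi, A. G. Aghdam. Deep teams: Decentralized decision making with finite and infinite number of agents. arXiv:1912.03973.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.
\bibitem{sdp} C. Boutilier, R. Reiter, B. Price. Symbolic dynamic programming for first-order MDPs. \emph{IJCAI}, 2001.
\bibitem{cks} A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. \emph{J. ACM} 28, 1981.
\bibitem{colcombet} T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. arXiv:1911.01195.
\bibitem{collins} G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.
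\bibitem{cooper} D. C. Cooper. Theorem proving in arithmetic without multiplication. \emph{Machine Intelligence} 7, 1972.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. 2nd ed., Wiley, 1971.
\bibitem{gast} N. Gast, B. Gaujal. A mean field approach for optimization in discrete time. \emph{Discrete Event Dyn. Syst.} 21, 2011.
\bibitem{guan} Y. Guan, M. Afshari, P. Tsiotras. Zero-sum games between large-population teams: Reachability-based analysis under mean-field sharing. arXiv:2303.12243.
\bibitem{hs} J. Hartmanis, R. E. Stearns. On the computational complexity of algorithms. \emph{Trans. Amer. Math. Soc.} 117, 1965.
\bibitem{hong} Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
\bibitem{karabulut} N. N. Karabulut, T. Braun. The curious case of exploding DecPOMDPs: Containing the fire through policy counting. arXiv:2608.17749.
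\bibitem{koponen} V. Koponen. Conditional probability logic, lifted Bayesian networks and almost sure quantifier elimination. arXiv:2004.01649.
\bibitem{manders} K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. Syst. Sci.} 16, 1978.
\bibitem{source} F. A. Marwitz, T. Braun, R. M\"oller, M. Gehrke. Lifted forward planning in relational factored Markov decision processes with concurrent actions. \emph{AAMAS}, 2026. Extended version: arXiv:2505.22147.
\bibitem{motte} M. Motte, H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{tseng} P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Oper. Res. Lett.} 9, 1990.
\bibitem{yan} C. Yan, W. Wang, L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
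\end{thebibliography}

\appendix
\section{Omitted Details}

\subsection{Proof of Closure under Draws}\label{app:draw}

We prove the two claims of Lemma~\ref{lem:draw} separately.

\begin{proof}[Proof of approximability]
Compute a step function $F$ within $1/(3R)$ of $f$. By clipping its table, we may assume that all its values are $O(1)$. Let $B$ be one plus the sum of the degrees of its polynomials, and let $L$ be a sufficiently large constant multiple of $BR$. We approximate $\E F(v,Z)$ within $2/(3R)$ at valid $v$. Put $\sigma^2=xp(1-p)$. Validity and the following cases are described by polynomial inequalities in $v$, so it suffices to give one step function per case.

\emph{Case 1: $\sigma\ge L$.} For fixed $v$, the real line splits into at most $2B+1$ intervals, including single points, on each of which all functions $F_{(v\bmod q,\rho)}(v,\cdot)$ are constant. Let $I$ be one of them. The mass function of $Z$ restricted to $I$ is unimodal, so the absolute differences of its consecutive values sum to $O(1/L)$ by (T2). The masses of adjacent residue classes in $I$ thus differ by $O(1/L)$. Using (T2) again,
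\[
 \Pr(Z\in I,\ Z\equiv\rho\bmod q)=\tfrac1q\Pr(xp+\sigma\Gamma\in I)+O(1/L).
\]
Compute rationals $\xi_1,\dots,\xi_L$ with $|\Pr(\Gamma\le\xi_l)-l/L|\le1/L$. Their empirical distribution is within $O(1/L)$ of the law of $\Gamma$ on every interval. Hence
\[
 \E F(v,Z)=\frac1{qL}\sum_{\rho\in\Z/q\Z}\ \sum_{l=1}^L F_{(v\bmod q,\rho)}(v,\,xp+\sigma\xi_l)+O(B/L).
\]
For each residue of $v$, the level sets of a summand are defined by real formulas that quantify over $p$, $\sigma$ and the last argument. By (T1), the sum is a step function computable in polynomial time.

\emph{Case 2: $\sigma<L$ and $p\le1/2$.} Then $xp<2L^2$. Put
\[
 \Delta_i(v)=\sum_{j=0}^i(-1)^{i-j}\binom ijF(v,j),
\]
so that $|\Delta_i|=O(2^i)$. Newton's formula $F(v,j)=\sum_i\binom ji\Delta_i(v)$ and the identity $\E\binom Zi=\binom xip^i$ give
\[
 \E F(v,Z)=\sum_{i\ge0}\binom xip^i\Delta_i(v).
\]
The $i$-th term is $O((4L^2)^i/i!)$, which is $O(2^{-i})$ for $i\ge22L^2$. Truncating there causes an error of $O(1/L)$. Merge the polynomially many step functions $F(\cdot,j)$ with $0\le j\le22L^2$. For each residue vector and sign vector of the merged list, the truncated sum is an explicit rational function of $v$ of polynomial size. Comparing it with $O(R)$ multiples of $1/(3R)$ rounds it to a step function, with an additional error of at most $1/(3R)$.

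\emph{Case 3: $\sigma<L$ and $p>1/2$.} Apply Case 2 to $x-Z\sim\Bin(x,1-p)$ and the step function $(v,j)\mapsto F(v,x-j)$.
\end{proof}

\begin{proof}[Proof of stability]
By Lemma~\ref{lem:basic}, $\tilde f(v,j)=f(v,x-j)$ is stable too. Take $q$ and $T\ni0$ that serve both $f$ and $\tilde f$ at resolution $2R$. We choose the constant $q$ large enough to bound the coefficients of $x$ and, for a ratio, of $y$, $z$, $z-y$ and $kz-x$. Let $L$ be a sufficiently large constant multiple of $R^2(R+|T|)^2$, and put $T'=T+[-qL,qL]$. This set has polynomial size.

Let $u$ be $(q,T')$-safe at $v$ with $\|u\|_\infty\le R$. Write $x,y,z,p$ for the values at $v$ and $x',y',z',p'$ for those at $v+u$. Each of the above forms is either unchanged, or exceeds $L$ in absolute value and changes by $O(R)\le L/2$. So the draw is valid at both points or at neither, and we assume the former. By passing to $\tilde f$, $1-p$ and $z-y$ if necessary, we may assume $p\le1/2$.

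\emph{Step 1: changing $x$.} If $x\ne x'$, both are at least $L/2$. Let $p>0$, as otherwise nothing changes. For $i\ge L/2$, the total variation distance between $\Bin(i,p)$ and $\Bin(i+1,p)$ is $p$ times the largest mass of $\Bin(i,p)$. By (T2), this is $O(p/\sqrt{ip})=O(1/\sqrt L)$. So $\Bin(x,p)$ and $\Bin(x',p)$ have distance $O(R/\sqrt L)$.

\emph{Step 2: changing $p$.} Only ratios can change. If $y=0$, then $y'=0$ and $p'=p$. Otherwise, we use
\[
 p-p'=\frac{(y-y')+p(z'-z)}{z'},\qquad x'\le kz',\qquad z\le2z'.
\]
By (T3), the squared distance between $\Bin(x',p)$ and $\Bin(x',p')$ is at most
\[
 \frac{x'(p-p')^2}{p(1-p)}
 =O\!\left(\frac{(y-y')^2}{y}+\frac{(z-z')^2}{z}\right)=O(R^2/L),
\]
since each of $y$ and $z$ is unchanged or exceeds $L$.

\emph{Step 3: safety after the draw.} Suppose $(u,0)$ is not $(q,T)$-safe at $(v,j)$, where $j\ge0$. Then some $(\lambda,\mu)\in\{-q,\dots,q\}^{d+1}$ has $\lambda\cdot v+\mu j\in T$ and $\lambda\cdot u\ne0$. The latter implies $\lambda\cdot v\notin T'$, so $\mu\ne0$ and $j>L$. In particular, there are only $O(|T|)$ such $j$.

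Each has probability $O(1/\sqrt L)$ under $\Bin(x,p)$. If $xp\ge L/2$, this follows from (T2), as the variance is at least $L/4$. Otherwise, Chebyshev's inequality gives $\Pr(Z>L)\le2/L$. For all other $j\ge0$, we have $|f(v+u,j)-f(v,j)|\le1/(2R)$.

Since $f$ is bounded by a constant, the three steps give
\[
 |\bar f(v+u)-\bar f(v)|\le\frac1{2R}+O\!\left(\frac{R+|T|}{\sqrt L}\right)\le\frac1R.\qedhere
\]
\end{proof}

\subsection{Proof of Stability under Positive Transitions}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Take $q=1$ and $T=[-L,L]$, where $L$ is a sufficiently large constant multiple of $R^4$. A safe shift of norm at most $R$ keeps $n$ and the signs of all $m_i$ and of $n-\sum_im_i$. So we may assume that $m$ and its shift are distinct histograms of $n$ objects. A changed count exceeds $L$, hence $n>L$. We pass from one law of $h'$ to the other in two steps.

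First, keep the classes of the objects and change $\bar\phi_\kappa$. Its entries are at least $\eta$ and change by $O(R/n)$. By (T3), the total variation distance is $O(R/\sqrt n)$.

Second, change the classes of $O(R)$ objects one at a time, with $\bar\phi_\kappa$ fixed. It suffices to compare the laws of $h'$ when the changed object gets type $x$ and when it gets type $x'\ne x$. The transition of every other object can be generated by using, with probability $2\eta$, a fair coin between $x$ and $x'$, and a residual distribution otherwise. Condition on the set of objects that use the coin, of size $N\sim\Bin(n-1,2\eta)$, and on the outcomes of the rest. The two laws then differ by a unit shift of $\Bin(N,1/2)$. By (T2), their distance is $O((N+1)^{-1/2})$. Since $\E[1/(N+1)]\le1/(2\eta n)$, Jensen's inequality bounds the average distance by $O(1/\sqrt n)$.

Altogether, $\mathcal P_\kappa V$ changes by $O(R/\sqrt L)\le1/R$.
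\end{proof}

\subsection{Proof of the Runtime for Parfactor Models}\label{app:parfactor}

\begin{proof}[Proof of Corollary~\ref{cor:parfactor}]
Let $\varepsilon\le1$ be rational, and put $\delta=\varepsilon/(8C^2)$. Given $n$, we construct in time polynomial in $\log n$ a guarded rfMDP whose shape does not depend on $n$. At domain size $n$, it has the same rewards as the rfMDP, and its transitions are within $\delta$ in total variation. By (F3), an $\varepsilon/2$-optimal policy for it is $\varepsilon$-optimal for the rfMDP. So the claim follows from Theorem~\ref{thm:main}.

A local reward with $e$ logvars is $n^e$ times an average over $e$ independently sampled objects. The scaled reward therefore has the form of Definition~\ref{def:model}, with constant $s$ and entries of $O(\log n)$ bits. Each ground factor contains exactly one ground next-state variable, so these variables are conditionally independent. Parfactors without counted logvars give fixed positive rational probabilities, which we keep.

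(a) Consider a parfactor with a counted argument, and let $j$ be the number of true groundings of that argument. This is a linear form in $m$ with coefficients $0$ and $1$. For each assignment to the other current arguments, the odds of the next-state variable are $\alpha^j\beta^{n-j}$ for fixed positive rationals $\alpha,\beta$. There are $O(n)$ ground variables, so it suffices to approximate each probability within some $\tau=\Omega(\delta/n)$.

If $\alpha=\beta$, the probability does not depend on $j$. Otherwise, the log-odds are affine in $j$ with a fixed nonzero slope. On each side of a window of $O(\log n)$ values of $j$, the probability is then within $\tau$ of $0$ or of $1$. Evaluating logarithms and exponentials to $O(\log n)$ bits locates the window and approximates all required probabilities.

We add the guards $j\le t$ for all $t$ in and adjacent to the windows. A context specifies $g$, $b$, and one of $O(\log n)$ ranges for each of constantly many counts. We list all these contexts. The resulting model has polylogarithmic length and satisfies (Lin).

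(b) The object transitions are fixed and positive, so (Pos) holds with $\eta$ independent of $n$. For fixed $g$ and $b$, the log-odds of a propositional next-state PRV form a polynomial in $h$ of constant degree whose coefficients are logarithms of fixed rationals. Let $\tau>0$ be a small constant. Rounding the coefficients to $O(\log n)$ bits changes the polynomial by at most $\tau$ on histograms of $n$ objects.

The logistic function is monotone, bounded and Lipschitz. So comparing the rounded polynomial with constantly many rational levels determines the probability within $2\tau$. After clearing denominators, these comparisons are constantly many polynomial guards, and we list all their contexts. For $\tau$ small enough, the errors of all propositional PRVs sum to at most $\delta$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
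\emph{The machine.} By the time hierarchy theorem~\cite{hs}, some language $\Lambda$ is decidable in time $2^{O(l)}$ but not in time $O(2^l)$, where $l$ is the input length. Every language decidable in time $2^{O(l)}$ has an alternating Turing machine that uses space $O(l)$~\cite{cks}. With a step counter, this machine halts on every branch. Let $\mathcal M$ first choose existentially between such machines for $\Lambda$ and for its complement. Exactly one of its two first moves leads to acceptance, and that move decides the input.

For a constant $B$ depending only on $\mathcal M$, encode the tape by $l$ cells of $B$ bits, including head and end marks. Simulate each step by cycling through the tape. We may thus assume that the tape is a queue of bits, padded to any length that is a multiple of $B$ and at least $Bl$. A step removes the first bit and appends a bit. The control state and the removed bit determine the appended bit and two possible next control states, between which the machine branches existentially or universally. Halting control states are absorbing.

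\emph{The model.} In each block, $w-1$ state PRVs never change. They divide the objects into $2^{w-1}$ groups, which have equal size $W=n/2^{w-1}$ in the states we use. The remaining state PRV copies the action PRV of the block. Altogether, there are $e=c2^{w-1}$ groups. In group $i$, let $x_i$ count the objects for which that state PRV is true, and let $x_i'$ count those for which the action PRV is true. So $x'_i$ is the next value of $x_i$.

If $W$ is a power of two, the binary expansions of $x_1,\dots,x_e\in[0,W)$ store a queue of $e\log_2W$ bits. The leading bit $\beta_i$ of $x_i$ is $1$ if and only if $2x_i\ge W$. Let $\beta_{e+1}$ be the appended bit. We make an action applicable if
\[
 x_i'=2x_i-W\beta_i+\beta_{i+1}\qquad(1\le i\le e).
\]
After clearing denominators, this is a Boolean combination of linear guards that do not depend on $n$.

The propositional state holds the control state. A propositional action resolves existential branching, and a fair coin resolves universal branching. One more propositional action is always applicable and leads to the rejecting control state. The reward is $-1$ in that control state and $0$ elsewhere.

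Every branch of $\mathcal M$ is finite, and every finite sequence of coin flips has positive probability. So a configuration reachable from an initial one has value $0$ if it leads to acceptance, and a negative value otherwise. An optimal action at the initial configuration therefore decides membership in $\Lambda$.

\emph{The bound.} For an input of length $l$, put $W=2^{B\lceil l/e\rceil}$ and $n=2^{w-1}W$. The initial lifted state is computable in time polynomial in $l$. With $\theta=1/(2B)$ and $c,w$ fixed,
\[
 n^{\theta c2^w}=n^{e/B}=O(2^l).
\]
A planner with this runtime would decide $\Lambda$ in time $O(2^l)$, a contradiction.
\end{proof}

\end{document}
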